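# Volume Sampling and Spectral Equalization by Reduction to Orthogonal Rows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the block Kaczmarz method in which $n$ rows of a matrix $A$ are drawn with probability proportional to their squared volume. Entezari, Banerjee and Kalantari expressed its expected projector, and hence its convergence bound, through a recursion on the spectrum of $A^TA$. We give a short proof of their theorem. One Gram–Schmidt step shows that the projector onto the span of several vectors, weighted by their squared volume, is linear in the outer product of each vector. The rows of $A$ can therefore be replaced by scaled eigenvectors of $A^TA$, and for these orthogonal vectors the theorem is a count of subsets. The only determinant identity used is "volume equals base times height."

## 1 Introduction

Projection methods solve a large linear system by enforcing a few of its equations at a time. When the equations are chosen at random, the speed of convergence can often be read from the spectrum of the matrix. Strohmer and Vershynin [1] established this for the Kaczmarz method, with single rows drawn in proportion to their squared lengths.

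For blocks of rows, the guarantees usually depend on how the blocks are formed [2]. Volume sampling [3] removes this dependence. Entezari, Banerjee and Kalantari [4] showed that, for volume-sampled blocks of size $n$, the expected projector is obtained from $A^TA$ by the Faddeev–LeVerrier recursion. Their proof expands each projector in terms of projectors of lower rank. The result can also be derived from earlier identities for sums of adjugates [5] or for determinantal point processes [6]. Each of these routes evaluates a sum over the blocks of a general matrix.

We show that it is enough to evaluate the sum for a matrix with orthogonal rows. The reason is that the sum depends on $A$ only through $A^TA$, and this can be seen without knowing its value. For orthogonal rows, volumes are products of lengths and all the projectors are diagonal in one basis. The resulting proof needs no adjugates, Cauchy–Binet formula, principal-minor expansion, generating function or limiting argument.

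Section 2 fixes notation and Section 3 states the results. The proofs are in Section 4, and Section 5 works through a small example. Section 6 compares the argument with earlier ones and credits the ideas it draws on. Theorems 1–3 are due to [4] and are numbered as they are there.

## 2 Preliminaries

Let $Ax=b$ be a consistent system with a solution $x_\star$, where $A\in\mathbb R^{M\times N}$ has rows $a_1^T,\dots,a_M^T$. Fix a spectral decomposition

$$
A^TA=\sum_{i=1}^M a_ia_i^T=\sum_{i=1}^N\lambda_iu_iu_i^T,\qquad 0\le\lambda_1\le\dots\le\lambda_N, \tag{1}
$$

with $u_1,\dots,u_N$ orthonormal.

For $z_1,\dots,z_n\in\mathbb R^N$, let $v(z_1,\dots,z_n):=\det[z_i^Tz_j]$ be their squared volume, and let $P(z_1,\dots,z_n)$ be the orthogonal projector onto their span. The empty list has $v=1$ and $P=0$. Following [4], we call

$$
Q:=vP
$$

the *quasi projector*. It is a symmetric function of its $n$ arguments and vanishes when they are linearly dependent. Since $P$ has rank $n$ whenever $v\ne0$, we always have $\operatorname{tr}Q=nv$.

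For $S\subseteq\{1,\dots,M\}$, we write $v_S,P_S,Q_S$ for these quantities evaluated at $(a_i)_{i\in S}$, and $A_S,b_S$ for the corresponding rows of $A$ and entries of $b$. The block Kaczmarz step is

$$
x_{k+1}:=x_k+A_S^T(A_SA_S^T)^\dagger(b_S-A_Sx_k). \tag{2}
$$

*Volume sampling* draws a set $S$ of size $n$ with probability proportional to $v_S$, independently at each step. We assume $1\le n\le\operatorname{rank}A$ throughout, since for larger $n$ all the volumes vanish.

## 3 Results

### 3.1 Volume Sampling

Define the transformed spectrum by

$$
\lambda_i^{(1)}:=\lambda_i,\qquad
\lambda_i^{(n)}:=\lambda_i\left(\frac{\sum_{j=1}^N\lambda_j^{(n-1)}}{n-1}-\lambda_i^{(n-1)}\right)\quad(n>1). \tag{3}
$$

**Theorem 1.** *Under volume sampling, the iteration (2) satisfies*

$$
\mathbb E\big[\|x_{k+1}-x_\star\|^2\mid x_k\big]\le(1-\mu_n)\|x_k-x_\star\|^2,
\qquad
\mu_n:=n\,\frac{\lambda_1^{(n)}}{\sum_{j=1}^N\lambda_j^{(n)}}.
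$$

*Equality holds when $x_k-x_\star$ is a multiple of $u_1$.*

### 3.2 Spectral Equalization

The proof gives the recursion a simple meaning. For $J\subseteq\{1,\dots,N\}$, put $\lambda_J:=\prod_{j\in J}\lambda_j$. We will see that $\lambda_i^{(n)}$ is the total weight $\lambda_J$ of the $n$-element sets $J$ that contain $i$. Thus

$$
\pi_i^{(n)}:=n\,\frac{\lambda_i^{(n)}}{\sum_j\lambda_j^{(n)}}
$$

is the probability that $i\in J$ when an $n$-element set $J$ is drawn in proportion to $\lambda_J$. In survey statistics this is called rejective sampling.

Suppose that $A$ has full column rank. At $n=N$ every index is drawn, so the spectrum is flat. The intermediate sizes are covered by a theorem of Yu [7]: for rejective sampling with positive weights and $n<N$, the vector $\pi^{(n+1)}/(n+1)$ is majorized by $\pi^{(n)}/n$. Comparing smallest entries gives $\mu_{n+1}/(n+1)\ge\mu_n/n$. We do not use Yu's theorem below.

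### 3.3 Relaxed Uniform Sampling

Let $\bar v_n$ and $v_n^{\max}$ be the mean and the maximum of $v_S$ over sets of size $n$. We include the following consequence of the analysis for completeness.

**Theorem 2.** *Draw $S$ uniformly among sets of size $n$, and multiply the correction in (2) by $\omega_S:=1+\sqrt{1-v_S/v_n^{\max}}$. Then the bound of Theorem 1 holds with $(\bar v_n/v_n^{\max})\mu_n$ in place of $\mu_n$.*

## 4 Proofs of the Main Results

We begin with the standard reduction to the expected projector $\overline P_n:=\mathbb E[P_S]$; see [8]. Write $d_k:=x_k-x_\star$. Because $b_S=A_Sx_\star$, the step (2) reads $d_{k+1}=(I-P_S)d_k$. Hence

$$
\mathbb E\big[\|d_{k+1}\|^2\mid x_k\big]=d_k^T(I-\overline P_n)d_k. \tag{4}
$$

Since $\operatorname{tr}Q_S=nv_S$, volume sampling gives

$$
\overline P_n=n\,\frac{\Phi_n}{\operatorname{tr}\Phi_n},
\qquad\text{where}\quad
\Phi_n=\Phi_n(A):=\sum_{|S|=n}Q_S. \tag{5}
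$$

It remains to identify $\Phi_n$.

**Theorem 3 (Expected projector).** *We have $\Phi_n=\sum_i\lambda_i^{(n)}u_iu_i^T$, with $\lambda_1^{(n)}\le\dots\le\lambda_N^{(n)}$. In particular,*

$$
\Phi_1=A^TA,\qquad
\Phi_n=\Phi_1\left(\frac{\operatorname{tr}\Phi_{n-1}}{n-1}\,I-\Phi_{n-1}\right)\quad(n>1). \tag{6}
$$

By (5) and Theorem 3, the smallest eigenvalue of $\overline P_n$ is $\mu_n$, with eigenvector $u_1$. Theorem 1 then follows from (4). We prove Theorem 3 by first changing the rows and then counting.

### 4.1 Replacement of the Rows

**Lemma 1.** *If $A^TA=C^TC$, then $\Phi_n(A)=\Phi_n(C)$. The two matrices may have different numbers of rows.*

*Proof.* Fix any vectors $z_1,\dots,z_{n-1}$, with squared volume $v'$ and projector $P'$. Append a vector $z$, and let $r:=(I-P')z$ be its Gram–Schmidt residual. The squared volume $v$ and the projector $P$ of the enlarged list satisfy

$$
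v=v'\|r\|^2,\qquad \|r\|^2P=\|r\|^2P'+rr^T.
$$

The first identity is base times height: replacing $z$ by $r$ preserves the Gram determinant and makes the Gram matrix block diagonal. The second says that the span grows by the orthogonal direction $r$, and reads $0=0$ if $r=0$. Together they give

$$
Q(z_1,\dots,z_{n-1},z)=v'\big(\|r\|^2P'+rr^T\big). \tag{7}
$$

The right side is a *linear function of $zz^T$*, because $rr^T=(I-P')zz^T(I-P')$ and $\|r\|^2=\operatorname{tr}(rr^T)$.

Let $c_j^T$ denote the rows of $C$. By hypothesis $\sum_ia_ia_i^T=\sum_jc_jc_j^T$, so linearity gives

$$
\sum_iQ(z_1,\dots,z_{n-1},a_i)=\sum_jQ(z_1,\dots,z_{n-1},c_j).
$$

By symmetry, this replacement is valid in every argument of $Q$. Making it in the $n$ arguments one after another yields

$$
\sum_{i_1,\dots,i_n}Q(a_{i_1},\dots,a_{i_n})=\sum_{j_1,\dots,j_n}Q(c_{j_1},\dots,c_{j_n}),
$$

where each index runs freely over the rows of its matrix. Terms with a repeated index vanish, so the two sides are $n!\,\Phi_n(A)$ and $n!\,\Phi_n(C)$. ∎

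### 4.2 Counting for Orthogonal Rows

*Proof of Theorem 3.* By (1) and Lemma 1, we may compute $\Phi_n$ from the orthogonal vectors $\sqrt{\lambda_1}\,u_1,\dots,\sqrt{\lambda_N}\,u_N$. Those indexed by $J$ have squared volume $\lambda_J$ and quasi projector $\lambda_J\sum_{i\in J}u_iu_i^T$. Therefore

$$
\Phi_n=\sum_{i=1}^N w_i^{(n)}u_iu_i^T,
\qquad
w_i^{(n)}:=\sum_{|J|=n,\ i\in J}\lambda_J. \tag{8}
$$

Clearly $w_i^{(1)}=\lambda_i$. For $n>1$, removing $i$ from each set gives

$$
w_i^{(n)}
=\lambda_i\sum_{|J|=n-1,\ i\notin J}\lambda_J
=\lambda_i\left(\frac{\sum_jw_j^{(n-1)}}{n-1}-w_i^{(n-1)}\right),
$$

because $\sum_jw_j^{(n-1)}$ counts every set of size $n-1$ exactly $n-1$ times. This is the recursion (3), so $w_i^{(n)}=\lambda_i^{(n)}$. Equation (6), written in the basis $u_1,\dots,u_N$, is the same recursion.

Finally, let $i<j$. The sets containing both indices cancel in the difference $w_j^{(n)}-w_i^{(n)}$, leaving

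$$
w_j^{(n)}-w_i^{(n)}=(\lambda_j-\lambda_i)\sum_{|J|=n-1,\ i,j\notin J}\lambda_J\ \ge\ 0. \qquad ∎
$$

This completes the proof of Theorems 1 and 3. The relaxed method is handled as in [4].

*Proof of Theorem 2.* Now $d_{k+1}=(I-\omega_SP_S)d_k$, and

$$
(I-\omega_SP_S)^2=I-\omega_S(2-\omega_S)P_S=I-Q_S/v_n^{\max}.
$$

The uniform average of $Q_S$ is $\bar v_n\overline P_n$, whose smallest eigenvalue is $\bar v_n\mu_n$. ∎

## 5 Numerical Example

Take $n=2$, and let $A$ have rows $(1,0,0)$, $(0,1,0)$, $(0,0,1)$ and $(1,1,0)$. Forming $A^TA$ and summing the quasi projectors of the six pairs of rows gives

$$
A^TA=\begin{pmatrix}2&1&0\\1&2&0\\0&0&1\end{pmatrix},
\qquad
\Phi_2=\begin{pmatrix}5&1&0\\1&5&0\\0&0&4\end{pmatrix}.
$$

Their spectra are $(1,1,3)$ and $(4,4,6)$.

Lemma 1 replaces the four rows by three orthogonal vectors with squared lengths $1,1,3$. The pairs $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ then have weights $1,3,3$, and (8) returns the eigenvalues $1+3$, $1+3$ and $3+3$. The rate parameter rises from $\mu_1=1/5$ to $\mu_2=4/7$.

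## 6 Related Work and Discussion

The closest work is that of Entezari, Banerjee and Kalantari [4], from which we take the statements, the quasi projector, and the passage between subsets and ordered tuples. They write a rank-$n$ projector as a sum of $n$ products of projectors, weighted by inverse squared sines. They convert this into an identity for quasi projectors, extend it to dependent vectors using adjugates and continuity, and then sum it. Here the single Gram–Schmidt step (7), valid for all vectors, takes the place of that expansion and its extension. The count also proves that $\lambda_1^{(n)}$ remains the smallest transformed eigenvalue. Theorem 1 needs this fact, which [4] notes for $n=2$ and leaves implicit in general.

The closed form (8) is older. Rodomanov and Kropotov [5, Lemma 3.3] evaluated the sum of the embedded adjugates of the principal submatrices of a given size of a symmetric matrix $B$. They did so by differentiating $\operatorname{adj}(B-tI)$ repeatedly, with a separate lemma for the derivative, and they normalized with the formula for sums of principal minors. Dereziński and Yang [9] built on their work to bound the expected projector. Xiang, Xie and Zhang [10, Lemma 2.2] state an exact formula equivalent to (5) and (8).

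The shortest earlier route we know goes through Dereziński, Khanna and Mahoney [6, Lemma 5]; see also Mutný, Dereziński and Krause [11, Theorem 1]. Their lemma concerns blocks of random size. After scaling, it reads

$$
\sum_S t^{|S|}Q_S=\det(I+tAA^T)\;tA^T(I+tAA^T)^{-1}A\qquad(t>0).
$$

Its proof applies the rank-one determinant update to each block, treating singular blocks separately. It then sums by the principal-minor expansion and applies the update again to the full matrix. To reach Theorem 3, one must still pass from $AA^T$ to $A^TA$ and extract the coefficient of $t^n$. Lemma 1 leads to (8) without any of these steps.

Several ideas in our argument come from elsewhere. Base times height has been used to analyze volume sampling since its introduction [3]. Replacing variables one at a time by others with the same second moments is an exact form of Lindeberg's method. A close precedent is the result of Marcus, Spielman and Srivastava [12] that the expected characteristic polynomial of a sum of independent rank-one matrices depends only on their means, which Tao [13] explains through multilinearity. The recursion for inclusion probabilities is known in survey sampling, where it goes back to Chen, Dempster and Liu [14]. The weights $\lambda_J$ on sets of eigenvectors also appear in the sampler for fixed-size determinantal processes [15].

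Our contribution is to apply the replacement principle to the matrix-valued function $Q$, by means of (7). The invariance in Lemma 1 can be read off afterwards from any of the earlier formulas, but we know of no earlier proof that establishes it directly and derives the formula from it.
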